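# The Finite Context Property Has No Chomsky Normal Form: Trading Rule Length against Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** H. Leiß [8], correcting A. Clark [1], has shown how to learn the languages that have a grammar in Chomsky normal form whose nonterminals are definable by finitely many contexts. We show that the normal form is a real restriction, and that no bound on the number of nonterminals per rule is harmless. For every non-increasing function $\varphi:\{2,3,\dots\}\to\{1,2,\dots,\infty\}$ there is a deterministic linear language for which grammars with at most $r$ nonterminals per rule need exactly $\varphi(r)$ contexts per nonterminal. A second family of context-free languages shows that the hierarchy in $r$ stays strict when nonterminals may be Boolean combinations of context conditions and regular sets. The number of contexts needed after binarization has no computable bound, even when it is finite. Finally, we show by example that the polynomial-time variant of Leiß's algorithm, as stated, can converge to a wrong grammar, and we repair it.

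## 1 Introduction

A context $(u,v)$ *accepts* a word $x$, with respect to a language $L\subseteq\Sigma^*$, if $uxv\in L$. For a set $C$ of contexts, let $C^\triangleleft$ be the set of words accepted by all members of $C$. For a set $X$ of words, let $X^\triangleright$ be the set of contexts that accept all members of $X$. The sets $C^\triangleleft$ are the *concepts* of $L$, and $X^{\triangleright\triangleleft}$ is the least concept containing $X$.

If $C$ is finite, an oracle for $L$ decides membership in $C^\triangleleft$. A learner can therefore use $C$ as the name of a nonterminal and test rules against the oracle. A grammar whose nonterminals have such names has the *finite context property* (FCP).

Clark [1] proposed a learner of this kind for grammars in Chomsky normal form (CNF). Leiß [8] found an error in it and proved that a modified algorithm identifies every non-empty language having a CNF-grammar with the FCP. Another version is due to Yoshinaka [9]. Later learners [6, 7] admit longer rules. To update in polynomial time, they fix a bound $r$ on the *rank*, the number of nonterminals on the right-hand side of a rule, as well as a bound on the size of names.

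For context-free grammars as such, rank 2 is enough. But splitting $A\to BCD$ requires a name for $BC$ or for $CD$, and a product of finitely definable concepts need not be finitely definable. One might hope to get around this with longer names, or with an entirely different grammar for the same language. We show that this is impossible:

(i) The least number of contexts per nonterminal, as a function of the rank $r\ge2$, can be *any* non-increasing function, with $\infty$ allowed as a value. This already happens for deterministic linear languages over a fixed alphabet (Theorem 1).

(ii) Given a grammar of rank 3 with one context per nonterminal, it is undecidable whether its language has a CNF-grammar with the FCP. When it has one, the number of contexts needed has no computable bound (Theorem 2).

(iii) For each $r\geq 2$, some language has a grammar of rank $r+1$ with one context per nonterminal, but none of rank $r$ even if names may use negation, disjunction and arbitrary regular sets (Theorem 3).

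(iv) Products of concepts also cause a gap in [8]. Its polynomial-time variant waits until products of concepts with short names have short names again. On a fixed language of the target class it can be made to wait forever, whatever the bound on names (Theorem 4). A small change repairs this. The main theorem of [8], on the unbounded algorithm, is not affected.

The closest earlier work is that of Kanazawa and Yoshinaka. They separated the strong, weak and very weak versions of the FCP [5], and enlarged the learnable class by negative contexts [6] and by extended regular expressions [7]. These results vary the way nonterminals are named. We know of no earlier lower bound on the rank. Our upper bounds hold for the strongest of their three properties and our lower bounds for the weakest.

Two ingredients of our constructions are not new. Making a set definable by prefixing it with a marker is folklore. That a comparison of lengths can fool any finite set of contexts is familiar from examples of languages without the FCP, cf. [2].

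## 2 Grammars whose nonterminals are defined by contexts

We write $L(G,A)$ for the set of words derivable from the nonterminal $A$ of $G$. The *rank* of $G$ is the largest number of occurrences of nonterminals on a right-hand side; terminals may occur anywhere.

For $r\ge2$, a grammar is *$r$-normal* if its rules have the forms $A\to\epsilon$, $A\to\sigma$ with a terminal $\sigma$, or $A\to B_1\cdots B_k$ with $2\le k\le r$. The 2-normal grammars are the CNF-grammars of [8]. A grammar whose right-hand sides have length at most $r$ can be made $r$-normal by adding nonterminals for the sets $\{\sigma\}$ and eliminating rules $A\to B$. This changes none of the sets $L(G,A)$, and we do it tacitly.

### 2.1 Three finite context properties

Let $L=L(G)$, and let $S$ be the start symbol. A *sound interpretation* of $G$ assigns a set $X_A\subseteq\Sigma^*$ to each nonterminal $A$ such that $X_S\subseteq L$ and
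$$w_0X_{B_1}w_1\cdots X_{B_k}w_k\subseteq X_A\quad\text{for each rule }A\to w_0B_1w_1\cdots B_kw_k .$$
Following [5], $G$ has the *strong*, *weak* or *very weak $f$-FCP* if there are context sets $C_A$ with $1\le|C_A|\le f$ such that, respectively,

- $L(G,A)=C_A^\triangleleft$ for all $A$,
- $L(G,A)^{\triangleright\triangleleft}=C_A^\triangleleft$ for all $A$,
- the sets $C_A^\triangleleft$ form a sound interpretation.

Omitting $f$ means "for some finite $f$". The first property is used in [1], the second in [8, 9]. Each implies the next, because $X^{\triangleright\triangleleft}Y^{\triangleright\triangleleft}\subseteq(XY)^{\triangleright\triangleleft}$ and $L^{\triangleright\triangleleft}=L$ ([8], Section 2).

**Lemma 1.** *Let $(X_A)_A$ be a sound interpretation of $G$. If a node labelled $A$ in a derivation tree of $uxv$ has the displayed factor $x$ as its yield, then $x\in X_A$ and $uX_Av\subseteq L$.*

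*Proof.* Induction on derivations gives $L(G,B)\subseteq X_B$ for all $B$. Replace $x$ by any word of $X_A$. Going up from the node, the modified yield of each ancestor labelled $B$ lies in $X_B$. At the root it lies in $X_S\subseteq L$. ∎

The following example shows that even removing terminals from long rules can destroy the FCP.

**Example 1.** The language $L_{\ne}=\{a^jb^k\mid j\ne k\}$ has the grammar
$$S\to aSb\mid aA\mid Bb,\qquad A\to aA\mid\epsilon,\qquad B\to Bb\mid\epsilon .$$
It has the strong 1-FCP, since $a^*=\{(\epsilon,a)\}^\triangleleft$ and $b^*=\{(b,\epsilon)\}^\triangleleft$.

Suppose a CNF-grammar for $L_{\ne}$ had the very weak FCP. In a derivation tree of $aab$, the lowest node with yield $aab$ has children $Y,Z$ with yields $a,ab$ or $aa,b$. A context accepting $a$ or $aa$ accepts $a^n$ for all large $n$. A context accepting $ab$ or $b$ accepts $b^n$ for all large $n$. So $a^nb^n\in C_Y^\triangleleft C_Z^\triangleleft\subseteq L_{\ne}$ for large $n$, a contradiction.

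This obstacle disappears when terminals are allowed in rules. The lower bounds of Sections 3 and 4 allow any number of them.

### 2.2 Marked languages

Let $\sharp,\flat$ be letters outside an alphabet $\Gamma$. Put $\mu_0:=\epsilon$ and $\mu_i:=\sharp^i\flat$ for $i\ge1$. For $p\geq1$ and $M_0,\dots,M_p\subseteq\Gamma^*$, let
$$L=\langle M_0;M_1,\dots,M_p\rangle:=\{\flat\sharp\}\cup\bigcup_{i=0}^p\mu_iM_i .$$
We call $M_1,\dots,M_p$ the *marked* sets. Each is defined by one context, as $M_i=\{(\mu_i,\epsilon)\}^\triangleleft$. For $x\in\Gamma^+$ we have
$$uxv\in L\iff u=\mu_iu'\text{ and }u'xv\in M_i\text{ for some }i\ge0\text{ and }u'\in\Gamma^*.\tag{1}$$

**Lemma 2.** *Let $H$ be an $r$-normal grammar over $\Gamma$ whose nonterminals include $A_0,\dots,A_p$ with $L(H,A_i)=M_i$. Suppose that $A_0$ occurs on no right-hand side, and that every other nonterminal generates a set $C^\triangleleft$ with $1\le|C|\le f$, taken with respect to $L=\langle M_0;M_1,\dots,M_p\rangle$. Then $L$ has an $r$-normal grammar with the strong $f$-FCP.*

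*Proof.* Take $A_0$ as start symbol and add the rules
$$A_0\to Z_\flat Z_\sharp\mid Z_\sharp Y_1,\qquad Z_\sharp\to\sharp,\qquad Z_\flat\to\flat,$$
$$Y_i\to Z_\flat A_i\quad(1\le i\le p),\qquad Y_i\to Z_\sharp Y_{i+1}\quad(1\le i<p).$$
Now $A_0$ generates $L$. The sets generated by $A_0$, $Y_i$, $Z_\sharp$ and $Z_\flat$ are defined by the single contexts $(\epsilon,\epsilon)$, $(\sharp^i,\epsilon)$, $(\flat,\epsilon)$ and $(\epsilon,\sharp)$. All other nonterminals generate what they did before. ∎

In particular, $f=1$ suffices if the sets generated by all nonterminals other than $A_0$ are marked.

## 3 Trading rank against contexts

The idea is to put the words with exactly $m$ letters $b$ into the language. A grammar of rank $r$ must at some point cut such a word into pieces, one of which has at least $\lfloor m/r\rfloor$ letters $b$. We add further words so that short contexts confuse this piece with a family of impostors, none of which fits into its actual place. The number of contexts needed to exclude all impostors can be prescribed separately for each $r$.

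### 3.1 The languages $L_Q$

Let $\Delta=\{0,1\}$, $D=\{d_1,d_2\}$ and $\Gamma=\{a,b,e\}\cup\Delta\cup D$. Let $Q=(Q_2,\dots,Q_\rho)$, with $\rho\ge2$, be a sequence of context-free subsets of $\Delta^*e\Delta^*$. The *sections* of $Q_t$ are the sets
$$Q_t[\theta]:=\{\pi\in\Delta^*\mid\theta e\pi\in Q_t\},\qquad\theta\in\Delta^* .$$
For $r\ge2$, let $\kappa(r)$ be the least $f\ge1$ such that some $f$ sections, taken from the languages $Q_t$ with $t\le\min(r,\rho)$, have empty intersection. If there is no such $f$, let $\kappa(r)=\infty$.

Put $m:=\rho!$. For $s\ge0$, $k\in\{1,2\}$ and $2\le t\le\rho$, define
$$\begin{aligned}
R_s&:=\{w\in\{a,b\}^*\mid w\text{ has exactly }s\text{ letters }b\},\\
T&:=\Gamma^*D\Gamma^*D\Gamma^*,\qquad I:=\Delta^*e,\\
J_k&:=T\cup\{y\,d_k\,z\mid y,z\in\Gamma^*,\ |y|\ne k|z|\},\\
P_t&:=IT\cup\bigcup_{\theta e\pi\in Q_t}\theta e\,\Gamma^*D\,\pi e\,\Gamma^*,\\
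E_t&:=IR_{m/t}\cup P_t,\\
M_0&:=R_m\cup J_1\cup J_2 .
\end{aligned}$$
Note that $T$ is an ideal: $\Gamma^*T\Gamma^*=T$.

Call $M\subseteq\Gamma^*$ *tolerant* if, whenever $uxv\in M$ with $x\in\{a,b\}^*$ and $|x|\ge2$, we have $ux'v\in M$ for all $x'\in\Gamma^*D\Gamma^*$. Marking a tolerant set will not help to exclude impostors.

**Lemma 3.** *From grammars for $Q_2,\dots,Q_\rho$ one can construct a CNF-grammar $H_0$ whose nonterminals generate only tolerant sets, among them $I$, $T$, $J_1$, $J_2$, all $P_t$, and all $\{\sigma\}$ with $\sigma\in\Gamma$.*

*Proof.* Three kinds of sets are tolerant.

(a) Sets $\{\sigma\}$. They have no factor of length 2.

(b) Sets $M$ with $T\subseteq M\subseteq\Gamma^*D\Gamma^*$. If $uxv\in M$, then $uv$ contains a letter of $D$, so $ux'v\in T$.

(c) Sets obtained from a language over $(\Gamma\setminus\{a,b\})\cup\{\square\}$ by substituting $\Gamma^*$ for $\square$. A factor $x\in\{a,b\}^+$ lies in the image of a block of consecutive symbols $\square$, and may be replaced by any word.

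The sets $I$, $T$ and $P_t$ arise as in (c) from context-free languages. Take CNF-grammars for the latter, and replace $\square$ by a nonterminal $U$ with rules $U\to\epsilon\mid\sigma U$ for $\sigma\in\Gamma$. All nonterminals then generate sets of kind (a) or (c).

The set $J_k':=\{yd_kz\mid |y|\ne k|z|\}$ is the least solution of
$$J_k'=\Gamma^kJ_k'\Gamma\ \cup\ \Gamma^+d_k\ \cup\ \Gamma^{<k}d_k\Gamma^+ ,$$
where $\Gamma^{<k}$ is the set of words shorter than $k$. Turn this equation into a linear grammar that emits one letter at a time and the displayed $d_k$ last. Its nonterminals generate subsets of $\Gamma^*D\Gamma^*$, each of which is regular or of the form $\Gamma^iJ_k'\Gamma^j$. Give each of these nonterminals the additional alternative $T$. Since $T$ is an ideal, this adds exactly $T$ to each set. The resulting sets are of kind (b), and $J_k$ is among them. ∎

**Definition 1.** $L_Q:=\langle M_0;M_1,\dots,M_p\rangle$, where $M_1,\dots,M_p$ are $E_2,\dots,E_\rho$ and the sets generated by the nonterminals of $H_0$.

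Thus $L_Q$ is a context-free language over nine letters.

### 3.2 The number of contexts needed for $L_Q$

**Lemma 4.** *If $\kappa(r)$ is finite, then $L_Q$ has an $r$-normal grammar with the strong $\kappa(r)$-FCP.*

*Proof.* Since $\kappa$ is constant from $\rho$ on, we may assume $r\le\rho$. For $0\le s\le m/r$, put $N_s:=R_s\cup T$.

Let $2\le t\le r$ and $\theta\in\Delta^*$, and let $\mu$ be the marker of $E_t$. In a word of $E_t$, the prefix from $I$ ends at the first $e$. Hence
$$\{(\mu\theta e,\ b^{\,m/t-s})\}^\triangleleft=N_s\cup\Gamma^*D\,Q_t[\theta]\,e\,\Gamma^* .\tag{2}$$
A word outside $T$ has at most one factor in $D\Delta^*e$. So if we intersect the sets (2) for $\kappa(r)$ sections with empty intersection, we obtain $N_s$. Thus each $N_s$ is defined by at most $\kappa(r)$ contexts.

Using sets as names of nonterminals, extend $H_0$ by
$$\begin{aligned}
N_0&\to\epsilon\mid aN_0\mid T,\\
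N_s&\to aN_s\mid bN_{s-1}\mid T&&(1\le s\le m/r),\\
E_t&\to P_t\mid I\,N_{s_1}\cdots N_{s_{r-1}}&&(2\le t\le\rho),\\
M_0&\to J_1\mid J_2\mid N_{m/r}\cdots N_{m/r}&&(r\text{ factors}).
\end{aligned}$$
In the rule for $E_t$, choose $s_1,\dots,s_{r-1}\le m/r$ with sum $m/t$. This is possible since $m/t\le m/2\le(r-1)m/r$.

We have $R_{s+s'}\subseteq N_sN_{s'}\subseteq R_{s+s'}\cup T$, as well as $IT\subseteq P_t$ and $T\subseteq J_1$. So each new nonterminal generates the set it is named after. All right-hand sides have length at most $r$, and all nonterminals except $M_0$ and the $N_s$ generate marked sets. Lemma 2 gives the claim. ∎

**Lemma 5.** *Let $r\ge 2$. If a grammar of rank at most $r$ for $L_Q$ has the very weak $f$-FCP, then $f\ge\kappa(r)$.*

*Proof.* Let $G$ be such a grammar, with context sets $C_A$. Let $\ell$ bound the lengths of the right-hand sides of $G$ and the lengths $|uv|$ of the contexts $(u,v)$ in all $C_A$. Fix $h>10\ell+r$ and a derivation tree of
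$$w:=(a^{2h}b)^m\,a^{2h}\in R_m .$$
We refer to the $m+1$ displayed factors $a^{2h}$ as the *runs* of $w$.

*Claim 1.* Some node, labelled $A$ say, has a yield $x$ such that $w=\bar ux\bar v$, $|\bar u\bar v|\ge h$, $|x|\ge2$, and $x$ has at least $\lfloor m/r\rfloor$ letters $b$.

*Proof of Claim 1.* Call a node *high* if fewer than $h$ letters of $w$ lie outside its yield. The root is high. Choose a high node without a high child. Its yield contains more than $h$ letters of each run, and at most $\ell$ of these are terminals of the rule applied at the node. Since $h-\ell>r$, we can assign each run to a nonterminal child whose yield contains at least two of its letters. Some child receives at least $\lceil(m+1)/r\rceil=\lfloor m/r\rfloor+1$ runs. Its yield contains the letters $b$ between them, and it is not high. This proves Claim 1.

Put $\delta_k:=|\bar u|-k|\bar v|$. If $|\delta_1|\le 2\ell$ and $|\delta_2|\le2\ell$, then $|\bar v|=\delta_1-\delta_2\le4\ell$ and $|\bar u|=2\delta_1-\delta_2\le6\ell$, contrary to $h>10\ell$. So we can fix $k\in\{1,2\}$ with $|\delta_k|>2\ell$.

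For each $\pi\in\Delta^*$, choose $i,j\ge0$ such that
$$|\bar u|+i=k\,(|\pi e|+j+|\bar v|),\tag{3}$$
and define the impostor $x_\pi:=a^i\,d_k\,\pi e\,a^j$. The word $\bar ux_\pi\bar v$ lies in $\Gamma^*$ and has exactly one letter from $D$. By (3) it is not in $M_0$, and hence not in $L_Q$. Lemma 1 gives
$$x_\pi\notin C_A^\triangleleft\quad\text{for all }\pi\in\Delta^*.\tag{4}$$

*Claim 2.* Each $(u,v)\in C_A$ either accepts all $x_\pi$, or accepts $x_\pi$ for all $\pi$ in some section of some $Q_t$ with $t\le\min(r,\rho)$.

*Proof of Claim 2.* By Lemma 1, $uxv\in L_Q$. By (1), one of the following three cases applies.

*Case 1: $uxv\in M_0$.* Then $u,v\in\Gamma^*$, and (3) gives
$$|u|+i-k\,(|\pi e|+j+|v|)=(|u|-k|v|)-\delta_k .$$
This is not zero, since $|u|-k|v|$ has absolute value at most $2\ell$. So $ux_\pi v\in J_k\subseteq L_Q$ for all $\pi$.

*Case 2: $u=\mu u'$, where $\mu$ is the marker of a set $M$, and $u'xv$ lies in a tolerant subset of $M$.* Then $u'x_\pi v\in M$ for all $\pi$. This covers the sets coming from $H_0$ and the subsets $P_t\subseteq E_t$.

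*Case 3: $u=\mu u'$, where $\mu$ is the marker of $E_t$, and $u'xv\in IR_{m/t}$.* Then $u'$ begins with $\theta e$ for some $\theta\in\Delta^*$. Counting letters $b$ gives $m/t\ge\lfloor m/r\rfloor$. If $r\le\rho$, then $r$ divides $m$, and so $t\le r$. Thus $t\le\min(r,\rho)$ in any case. For $\pi\in Q_t[\theta]$ we have
$$u'x_\pi v\in\theta e\,\Gamma^*D\,\pi e\,\Gamma^*\subseteq E_t .$$
This proves Claim 2.

Claim 2 associates at most $f$ sections with $C_A$. By (4) there is at least one, and they have no common element. Hence $\kappa(r)\le f$. ∎

### 3.3 All trade-offs occur

A *one-turn counter automaton* is a pushdown automaton with one stack symbol besides the bottom marker, which never pushes after it has popped. Languages accepted by one-turn pushdown automata are linear [3].

**Theorem 1.** *Let $\varphi:\{2,3,\dots\}\to\{1,2,\dots\}\cup\{\infty\}$ be non-increasing. There is a language $L$ over nine letters, accepted by a deterministic one-turn counter automaton, such that for all integers $r\ge2$ and $f\ge1$ the following are equivalent:*

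*(i) $f\ge\varphi(r)$.*

*(ii) $L$ has an $r$-normal grammar with the strong $f$-FCP.*

*(iii) $L$ has a grammar of rank at most $r$ with the very weak $f$-FCP.*

*Proof.* Choose $\rho\ge2$ such that $\varphi$ is constant from $\rho$ on. Let
$$Q_t:=\{\theta e\pi\mid |\theta|\not\equiv|\pi| \pmod{\varphi(t)}\}$$
if $\varphi(t)$ is finite, and $Q_t:=\Delta^*e\Delta^*$ otherwise.

We check that $\kappa(r)=\varphi(r)$, for which we may assume $r\le\rho$. If $\varphi(r)=\infty$, all relevant sections equal $\Delta^*$. Otherwise the sections $Q_r[0^i]$ with $0\le i<\varphi(r)$ have empty intersection. On the other hand, a section of $Q_t$ with $t\le r$ omits $0^n$ only for a set of numbers $n$ of density at most $1/\varphi(r)$. So fewer than $\varphi(r)$ sections always have a common element.

For $L:=L_Q$, Lemma 4 now gives (i)⇒(ii), and Lemma 5 gives (iii)⇒(i). The implication (ii)⇒(iii) is trivial.

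It remains to find the automaton. As the $Q_t$ are regular, we may start from right-linear grammars for the sets of kind (c) in Lemma 3. Then every marked set is regular or of the form $T\cup\Gamma^iJ_k'\Gamma^j$. The automaton first reads the marker, if there is one, and so knows which set to test. For $M_0$ and the non-regular marked sets, it counts up until the first letter $d_k$ from $D$, and then counts down by $k$ per letter. The finite control handles the offsets $i,j$, exhaustion of the counter, a second letter from $D$, and all regular conditions. ∎

Since a larger rank can only help, no other functions $\varphi$ are possible. Let $\mathrm{FCP}(r,f)$ be the class of languages having a grammar of rank at most $r$ with the $f$-FCP, in any fixed one of the three senses. Taking $\varphi=\infty$ below $r$ and $\varphi=f$ from $r$ on, we obtain:

**Corollary 1.** *For $r,r'\ge2$, we have $\mathrm{FCP}(r,f)\subseteq\mathrm{FCP}(r',f')$ if and only if $r\le r'$ and $f\le f'$. Moreover, $\mathrm{FCP}(r+1,1)\not\subseteq\bigcup_f\mathrm{FCP}(r,f)$.*

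Regular languages cannot witness the last statement for the weak or very weak FCP. They have only finitely many concepts, so all their grammars without useless nonterminals have the weak FCP.

Non-regular $Q_t$ show that the cost of binarization is not computable.

**Theorem 2.** *Consider 3-normal grammars $G$ that are promised to have the strong 1-FCP. For each of the three senses of the FCP:*

*(i) It is undecidable whether $L(G)$ has a CNF-grammar with the FCP.*

*(ii) There is no computable function $\beta$ such that, whenever $L(G)$ has a CNF-grammar with the FCP, it has one with the $\beta(G)$-FCP.*

*Both statements remain true with grammars of rank at most 2 in place of CNF-grammars.*

*Proof.* The set of accepting computations of a Turing machine, suitably coded as words, is the intersection of two context-free languages whose grammars can be computed from the machine ([4], Lemma 8.6).

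Given a deterministic machine, let $\tau\le\infty$ be its running time on the empty tape. Construct a deterministic machine that accepts exactly the words $0^n$ with $1\le n\le\tau$ and halts on acceptance. After binary coding, the cited lemma gives context-free $V,V'\subseteq\Delta^*$ with $|V\cap V'|=\tau$. Let $\rho=3$, $Q_3:=\emptyset$ and
$$Q_2:=eV\ \cup\ 0\Delta^*eV'\ \cup\ \{1\theta e\pi\mid\theta,\pi\in\Delta^*,\ \pi\text{ is not the reversal of }\theta\}.$$
Then $\kappa(3)=1$, and Lemma 4 effectively provides a 3-normal grammar $G$ for $L_Q$ with the strong 1-FCP.

The sections of $Q_2$ are $V$, $V'$ and all sets $\Delta^*\setminus\{\pi\}$. Each omits at most one word of $V\cap V'$, so
$$\tau\le\kappa(2)\le\tau+2 .$$
By Lemmas 4 and 5, $\kappa(2)$ is the least number of contexts for $L_Q$ in all the senses under discussion. A decision procedure as in (i) would therefore decide whether $\tau$ is finite. A function as in (ii) would give $\tau\le\beta(G)$ whenever $\tau$ is finite. Either solves the halting problem. ∎

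## 4 Negative contexts and regular sets

A *quotient* of $L$ is a set $\{(u,v)\}^\triangleleft$. The FCP interprets nonterminals by finite intersections of quotients, and [6] also uses their complements. We now allow all Boolean combinations of quotients and regular sets. The impostors of Section 3 could then be removed by intersecting with $\{a,b\}^*$, so we need different languages.

Let $r\ge2$, $\Gamma=\{a,b,c\}$, $B=\{a^nb^n\mid n\ge1\}$ and $W=c^+(a^+b^+c^+)^{r+1}$. A *$c$-run* of a word is a maximal non-empty block of letters $c$, and likewise for $a$. Let $U$ consist of the words of $W$ whose $r+2$ $c$-runs are not all of the same length, and put
$$M_0:=U\ \cup\ c^+(Bc^+)^{r+1}.$$
Thus the blocks $a^+b^+$ have to be balanced only if all $c$-runs are equally long.

**Lemma 6.** *$M_0$ has an $(r+1)$-normal grammar whose start symbol occurs on no right-hand side, and in which each other nonterminal generates a set $M$ with one of the following properties:*

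*(a) No word of $M$ has a factor in $bc^+a$.*

*(b) Membership in $M$ is not affected by changing the length of an $a$-run to another positive length.*

*Proof.* The start symbol has the alternative $U$, and a second alternative consisting of a nonterminal for $c^+Bc^+$ followed by $r$ copies of a nonterminal for $Bc^+$. The obvious CNF-rules for these two sets use in addition only $B$, $Bb$, $c^+$ and single letters. All these sets satisfy (a).

The set $U$ arises by substituting $a^+b^+$ for $\square$ in the context-free language
$$\{c^{k_0}\square c^{k_1}\cdots\square c^{k_{r+1}}\mid\text{all }k_i\ge1,\text{ and }k_i\ne k_{i+1}\text{ for some }i\}.$$
Carry out the substitution in a CNF-grammar for this language. Its nonterminals then generate sets satisfying (b). The additional sets $a^+b^+$, $a^+$, $b^+$, $\{a\}$ and $\{b\}$ satisfy (a). ∎

Let $L_r:=\langle M_0;M_1,\dots,M_p\rangle$, where $M_1,\dots,M_p$ are the sets generated by the other nonterminals of this grammar. It is a language over five letters.

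**Theorem 3.** *For each $r\ge2$, the language $L_r$ has an $(r+1)$-normal grammar with the strong 1-FCP. No grammar of rank at most $r$ for $L_r$ has a sound interpretation by finite Boolean combinations of quotients of $L_r$ and regular sets.*

*Proof.* The first statement follows from Lemmas 6 and 2.

Suppose a grammar of rank at most $r$ has an interpretation $(X_A)_A$ as in the second statement. Let $\ell\geq1$ bound the lengths of its right-hand sides, the lengths $|uv|$ of the contexts used, and the numbers of states of deterministic automata for the regular sets used. Fix $n>(r+1)\ell$ and a derivation tree of
$$w:=c^n(a^nb^nc^n)^{r+1}\in L_r .$$

Choose a node whose yield meets both the first and the last $c$-run of $w$, but which has no child with this property. Its yield contains all $r+1$ $a$-runs. Since $n-\ell>r\ell$, each $a$-run has more than $\ell$ letters in the yield of some nonterminal child. There are at most $r$ such children, so one of them, labelled $A$ and with yield $x$, serves two different $a$-runs.

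Hence $x$ has factors $a^\ell$ and $bc^na$. It misses the first or the last $c$-run of $w$, so it has at most $r+1$ $c$-runs. Let $x'$ result from $x$ by replacing one factor $a^\ell$ by $a^{\ell+\ell!}$.

*Claim.* None of the regular sets and quotients used separates $x$ from $x'$.

*Proof of Claim.* After reading $a^\ell$, an automaton with at most $\ell$ states is on an $a$-cycle whose length divides $\ell!$. This settles the regular sets.

Let $|uv|\le\ell$, and suppose that one of $uxv$ and $ux'v$ is in $L_r$. By (1), $u=\mu_iu'$ and one of $u'xv$ and $u'x'v$ is in $M_i$. If $i\ge1$, then $M_i$ fails (a). So it satisfies (b) and contains both words.

If $i=0$, then both $uxv$ and $ux'v$ are in $W$, because $M_0\subseteq W$ and $W$ satisfies (b). Of the $r+2$ $c$-runs of $uxv$, at most $r+1$ meet $x$. So one of them lies within $u$ or $v$ and has length at most $\ell<n$. Another has length exactly $n$. The $c$-runs of $ux'v$ have the same lengths. Hence both words are in $U$, which proves the claim.

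By Lemma 1, $x\in X_A$, and so $x'\in X_A$. By Lemma 1 again, replacing $x$ by $x'$ in $w$ gives a word of $L_r$. But this word has no marker, all its $c$-runs have length $n$, and one of its blocks is unbalanced. This is a contradiction. ∎

The theorem cannot be extended to names that may also use concatenation freely, as the extended regular expressions of [7] do. A nonterminal introduced for a part of a right-hand side can then be interpreted by the corresponding product, so rank 2 suffices.

## 5 The learning algorithm with bounded context sets

We recall the polynomial-time variant from the end of Section 3.2 of [8]. For finite sets $K$ of words and $F$ of contexts, write $C^K:=C^\triangleleft\cap K$ and $X^F:=X^\triangleright\cap F$, and put
$$\mathcal P_f^{KF}(F):=\{C^{KF}\mid C\subseteq F,\ |C|\le f\},\qquad C_1\circ C_2:=(C_1^KC_2^K)^F .$$
For $C\subseteq F$ we have $C\subseteq C^{KF}$ and $C^{KFK}=C^K$.

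The nonterminals of the grammar $G_f(K,L,F)$ are the non-empty members of $\mathcal P_f^{KF}(F)$, and its start symbol is $\{(\epsilon,\epsilon)\}^{KF}$. It has the rules $C\to w$ for $w\in\Sigma\cup\{\epsilon\}$ with $C\subseteq\{w\}^F$, and $C\to C_1C_2$ for $C\subseteq C_1\circ C_2$.

Let $\mathrm{Sub}(E)$ and $\mathrm{Con}(E)$ be the sets of factors and of contexts occurring in the words of $E$. The learner starts with $F=\{(\epsilon,\epsilon)\}$. After each example it puts $K=\mathrm{Sub}(E)\cup\Sigma\cup\{\epsilon\}$, where $E$ is the set of examples seen. It then tests whether $\circ$ is *almost total* on $\mathcal P_f^{KF}(F)$:
$$C_1\circ C_2\in\mathcal P_f^{KF}(F)\cup\{\emptyset\}\quad\text{for all non-empty }C_1,C_2\in\mathcal P_f^{KF}(F).\tag{5}$$
If (5) fails, it keeps its hypothesis and $F$. If (5) holds, it conjectures $G_f(K,L,F)$; if this grammar does not generate all of $E$, it also replaces $F$ by $\mathrm{Con}(E)$.

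**Theorem 4.** *There is an infinite language $L$, having a CNF-grammar with the strong 1-FCP, such that for every $f\ge1$ the algorithm with test (5) converges on some enumeration of $L$ to a grammar for a two-word language.*

*Proof.* Extend a CNF-grammar for $L_{\ne}$ over $\{a,b\}$, with start symbol $N$, by $A_0\to N\mid cY$ and $Y\to d\mid Yb$. Let $L$ be obtained from $M_0=L_{\ne}\cup cdb^*$ by marking the sets generated by all nonterminals other than $A_0$. By Lemma 2, $L$ has a CNF-grammar with the strong 1-FCP. If $\mu$ is the marker of $db^*$, then
$$\{(\epsilon,db^f)\}^\triangleleft=\{c,\mu\},\qquad\{(c,\epsilon)\}^\triangleleft=db^* .\tag{6}$$

Take an enumeration of $L$ that begins with $cdb^f$ and $a^f$. In the first step, $F=\{(\epsilon,\epsilon)\}$ and (5) holds trivially. The only nonterminal is $F$. Since $a,b\in L$ but $ab\notin L$, its only rules are $F\to a\mid b$. The learner conjectures this grammar and moves to $F=\mathrm{Con}(\{cdb^f\})$.

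We show that for this $F$, test (5) fails in all later steps. Let $C_1=\{(\epsilon,db^f)\}^{KF}$ and $C_2=\{(c,\epsilon)\}^{KF}$. By (6),
$$cd\in C_1^KC_2^K\subseteq\{c,\mu\}\,db^* .$$
The contexts of $F$ that accept $cd$ are those of $Z:=\{(\epsilon,b^k)\mid0\le k\le f\}$, and they accept all of $\{c,\mu\}db^*$. So $C_1\circ C_2=Z$.

Suppose $Z=C^{KF}$ with $C\subseteq F$ and $|C|\le f$. Then $C\subseteq Z$, and some $(\epsilon,b^k)\in Z$ is not in $C$. The word $a^k$ belongs to $K$ and is accepted by all other members of $Z$, so $a^k\in C^K$. As $a^kb^k\notin L$, we get $(\epsilon,b^k)\notin C^{KF}$, a contradiction. Hence neither the hypothesis nor $F$ ever changes again. ∎

The remedy is to bound the names of the factors, but not that of the product. We replace (5) by
$$C_1\circ C_2\text{ is empty or equals }(C_1\circ C_2)^{KF},\quad\text{for all non-empty }C_1,C_2\in\mathcal P_f^{KF}(F).\tag{7}$$
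With this test, the argument of [8] goes through.

**Proposition 1.** *For fixed $f$, the algorithm with test (7) has polynomial update time, and identifies in the limit every non-empty language having a CNF-grammar with the weak $f$-FCP.*

*Proof.* Test (7) requires one product and one closure for each of $O(|F|^{2f})$ pairs. The remaining steps are those of [8], and take polynomial time.

Let $G$ be such a grammar for $L$, without useless nonterminals and with $C_S=\{(\epsilon,\epsilon)\}$. Each $C_A^\triangleleft$ is non-empty, so $C_A\subseteq\mathrm{Con}(L)$.

*Claim.* If $F$ contains all $C_A$ and (7) holds, then $L\subseteq L(G_f(K,L,F))$.

*Proof of Claim.* For a rule $A\to BD$ of $G$ we have
$$\emptyset\ne C_A\subseteq(C_B^KC_D^K)^F=C_B^{KF}\circ C_D^{KF}.$$
By (7), the right-hand side also contains $C_A^{KF}$. For a rule $A\to w$ we have $w\in C_A^K$, and hence $C_A^{KF}\subseteq\{w\}^F$. So $A\mapsto C_A^{KF}$ preserves rules and the start symbol, which proves the claim.

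Every sufficiently late change of $F$ makes it contain all $C_A$, and by the claim it then changes no more. So $F$ is eventually constant.

By Lemma 5(i) and Proposition 11 of [8], for this $F$ and all sufficiently late $K$ we have $C^{KF}=(C^\triangleleft)^F$ and $C_1\circ C_2=(C_1^\triangleleft C_2^\triangleleft)^F$ for all non-empty $C,C_1,C_2\subseteq F$, and (7) holds. From then on the hypothesis is constant. Its rules are valid inclusions between the sets $C^\triangleleft$, so it generates a subset of $L$.

If it missed a word of $L$, we would have $F=\mathrm{Con}(E)$ in all late steps. Then $F$ would contain all $C_A$, contradicting the claim. ∎

## 6 Conclusion

For grammars with the finite context property, the rank and the number of contexts are independent resources. The only constraint between them is that a larger rank never requires more contexts. A learner whose limit grammars have bounded rank, and whose nonterminals are soundly interpreted by Boolean combinations of quotients and regular sets, must miss a language that needs only one context per nonterminal. In particular, the algorithm of [8] cannot be extended to all languages with the FCP by fixing a larger rule format. These lower bounds concern the form of the hypotheses; they do not exclude learners of other kinds.

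The languages of Theorem 1 are deterministic, whereas the construction for Theorem 3 uses a union of overlapping conditions. We do not know whether the rank hierarchy for Boolean combinations of quotients and regular sets is still strict on deterministic languages.

## References

1. Alexander Clark. Learning context free grammars with the syntactic concept lattice. In *ICGI 2010*, LNAI 6339, pages 38–51. Springer, 2010.
2. Alexander Clark, Rémi Eyraud and Amaury Habrard. Using contextual representations to efficiently learn context-free languages. *Journal of Machine Learning Research*, 11:2707–2744, 2010.
3. Seymour Ginsburg and Edwin H. Spanier. Finite-turn pushdown automata. *SIAM Journal on Control*, 4(3):429–453, 1966.
4. John E. Hopcroft and Jeffrey D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.
5. Makoto Kanazawa and Ryo Yoshinaka. The strong, weak, and very weak finite context and kernel properties. In *LATA 2017*, LNCS 10168, pages 77–88. Springer, 2017.
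6. Makoto Kanazawa and Ryo Yoshinaka. A hierarchy of context-free languages learnable from positive data and membership queries. In *ICGI 2021*, PMLR 153, 2021.
7. Makoto Kanazawa and Ryo Yoshinaka. Extending distributional learning from positive data and membership queries. In *ICGI 2023*, PMLR 217, pages 8–22, 2023.
8. Hans Leiß. Learning context free grammars with the finite context property: A correction of A. Clark's algorithm. In *Formal Grammar 2014*. Springer, 2014. Numbering refers to the author's extended version.
9. Ryo Yoshinaka. Towards dual approaches for learning context-free grammars based on syntactic concept lattices. In *Developments in Language Theory, DLT 2011*, pages 429–440. Springer, 2011.
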